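# A Short Proof of Posterior Contraction for Multivariate Varying-Coefficient BART with Graphical Horseshoe Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh and Deshpande (2026) state a contraction rate for a multivariate varying-coefficient model with horseshoe-weighted tree ensembles in the mean and a graphical horseshoe prior on the residual precision. Their argument uses two nested sieves, a three-parameter family of shells, and entropy bounds on each shell. We prove the same rate, for the same prior and the full posterior, without shells or covering numbers. The main tool is an elementary fact: a Cauchy-weighted sum of arbitrary vectors is, with exponentially high probability, close in relative error to the span of a few of them. This fact is scale-free, so the global shrinkage parameter of the mean never has to be controlled. We obtain contraction in prediction and Frobenius norm, which implies the Hellinger statement, and we use neither the restricted eigenvalue condition nor k-d regularity. The same lemmas give a slower rate without signal separation.

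## 1 Introduction

When several correlated outcomes are measured on each unit, the effect of a covariate may differ between outcomes and may change with other characteristics of the unit. A model that allows for both is

$$
Y_i\sim \mathcal N_q\big(B(x_i)^\top z_i,\ \Omega^{-1}\big),\qquad i=1,\dots,n, \tag{1}
$$

where the observations are independent, $z_i\in\mathbb R^p$ holds the covariates, and $x_i\in[0,1]^d$ holds the effect modifiers. Ghosh and Deshpande (2026), henceforth GD, model each entry of $B$ by a BART ensemble (Chipman et al., 2010) with a horseshoe scale (Carvalho et al., 2010). They give $\Omega$ a graphical horseshoe prior (Li et al., 2019). Their Theorem 1 is a contraction rate for the resulting posterior.

The main obstacle is that this prior is not sparse at the noise level. At a typical value of the global scale, the number of ensembles with scale above $n^{-1/2}$ is far larger than the rate allows. We therefore do not try to show that the inactive ensembles are small. We show that a few ensembles account for a fixed fraction of the error, whatever its size. A large error can then be detected by projecting the data onto a small subspace.

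### 1.1 Related work

To our knowledge, the argument of GD is the only earlier one for this theorem. It follows the framework of Ghosal et al. (2000) and builds on the single-outcome analysis of Ghosh et al. (2025). Our lower bounds on prior mass follow the plan of GD, and our tree constructions are of the kind used by Ročková and Saha (2019) and Ročková and van der Pas (2020). Discarding events by comparing their prior mass with the posterior denominator is standard (Ghosal et al., 2000; Ghosal and van der Vaart, 2007).

For continuous shrinkage priors with a very small global scale, contraction was proved by Song and Liang (2023) in linear regression, by Zhang and Ghosh (2019) in multivariate regression, and by Sagar et al. (2021) for precision matrices. Tests based on small subspaces are familiar from this literature. A random global scale is treated by van der Pas et al. (2017) and Wakayama (2026), whose calculations use orthogonality. Fractional posteriors avoid entropy conditions altogether (Bhattacharya et al., 2019), but they change the procedure.

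Our main tool combines two known devices. One is Maurey's sampling argument (Pisier, 1981). The other is the representation of a stable vector as a Gaussian mixture, used for small-ball estimates by Li and Linde (2004) and Aurzada et al. (2009). Compressibility of heavy-tailed sequences in their own coordinates is studied by Gribonval et al. (2012).

### 1.2 Our contributions

Proposition 1 gives a compressibility bound for arbitrary vectors. With six short lemmas it yields Theorem 1, the contraction theorem of GD in a stronger loss and without two of their assumptions. None of their fourteen lemmas is used. We retain three conventions that their proof needs but their theorem does not list; these are C1–C3 below.

The separation assumption of GD is restrictive, and we use it to reach their exact rate. Theorem 2 shows what remains true without it.

Section 2 recalls the prior, Section 3 states the results, and Section 4 discusses them. All proofs are in Section S1.

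## 2 Multivariate varying-coefficient BART

For each pair $a=(j,r)$, the function $B_a=B_{jr}$ is a sum of $M$ regression trees. The mean of the data is the $n\times q$ matrix $\eta$ with entries $\eta_{ir}=\sum_j z_{ij}B_{jr}(x_i)$.

### 2.1 Prior specification on $(B,\Omega)$

The two components are independent a priori.

**Prior on $B$.** A node at depth $h$ splits with probability $\gamma^h$, where $0<\gamma<1/2$ is fixed. Its split variable is drawn from an ensemble-specific probability vector with law $\mathrm{Dirichlet}(\theta_a/d,\dots,\theta_a/d)$, where $\theta_a/(\theta_a+d)\sim\mathrm{Beta}(1,1/2)$. Its cutpoint is uniform among those available; if there is none, the node is a leaf. Given the scales, the leaf values of ensemble $a$ are independent $\mathcal N(0,\tau_B^2\lambda_a^2/M)$. The ensembles are independent given $\tau_B$.

**Prior on $\Omega$.** The diagonal entries are independent gamma variables. Given the scales, the entries $\omega_v$ above the diagonal are independent $\mathcal N(0,\tau_\Omega^2\lambda_v^2)$. The joint law of entries and scales is then conditioned on $\Omega\succ0$. The laws of the scales are given in P1 and P2 below.

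## 3 Theoretical results

### 3.1 Notations and definitions

The design is fixed. We write $P_\Theta$ for the law of the data under $\Theta=(\eta,\Omega)$, and $P_0$ for the law under the truth $\Theta_0=(\eta_0,\Omega_0)$. The average over $i$ of the squared Hellinger distances between the two laws of $Y_i$ is $H^2(\Theta,\Theta_0)$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The positive constants $c,C$ do not depend on $n$ and may change between occurrences.

A pair $a$ is *active* if $B_{0,a}\not\equiv0$. Outcome $r$ has $s_r$ active pairs, and $S_B=\sum_r s_r$. The graph of $\Omega_0$ has edge set $\mathcal E_0$, with $s_\Omega$ edges and degrees $d_k$. With $\alpha_a$ and $d_{0,a}$ as in A1, the rate of GD is defined by

$$
\varepsilon_n^2=\max\Big\{\log n\sum_{a\text{ active}} n^{-\frac{2\alpha_a}{2\alpha_a+d_{0,a}}},\ \ \frac1n\sum_r s_r\log\frac{ep}{s_r},\ \ \frac1n\sum_k d_k\log\frac{eq}{d_k}\Big\}.
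$$

### Model assumptions

We keep the labels of GD.

**A1.** Each $B_{0,a}$ depends on $d_{0,a}$ coordinates and lies in a Hölder ball of order $\alpha_a$ and radius $K$. In particular $|B_{0,a}|\le K$. Put $\alpha_\star=\min_a\alpha_a$ and $d_{\rm eff}=\max_a d_{0,a}$.

**A2a, A2b.** The covariates satisfy $|z_{ij}|\le D$, and $M$ is fixed.

**A3.** For constants $\kappa_{\rm spec}>0$, $c_0\in(0,1)$ and $\kappa_B\in(0,A_B)$,

$$
S_B\log p=o(n),\qquad S_B\log n=o\big(n^{2\alpha_\star/(2\alpha_\star+d_{\rm eff})}\big),
$$

$$
s_\Omega\, n^{A_{\rm diag}}\log n\lesssim n^{1/2-\kappa_{\rm spec}},\qquad p/S_B\lesssim n^{\kappa_B},
$$

$$
\max\{q,\log(pq)\}\log n\ \lesssim\ n\varepsilon_n^2\ \lesssim\ \min\{q^{2(1-c_0)}\log q,\ (pq)^{1-c_0}\log(pq)\}.
$$

**A4.** The eigenvalues of $\Omega_0$ lie in a fixed interval $[\underline\lambda,\bar\lambda]\subset(0,\infty)$.

**A6.** We need only the following consequences of the separation assumption of GD.

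- **(A6a)** $|\omega^0_v|\gtrsim\varepsilon_n$ for every $v\in\mathcal E_0$.
- **(A6b)** The root mean square of every active $B_{0,a}$ over the design is $\gtrsim u_{B,n}$, where
$$
u_{B,n}\asymp L_\star\,\sigma_{B,n}\Big(\frac{pq}{S_{B,n}}\Big)^{1+\kappa_B},\qquad S_{B,n}\asymp\frac{n\varepsilon_n^2+\log q}{\log(epq)}.
$$

As in Lemma S1.2 of GD, $L_\star$ is an upper bound on the number of leaves that an ensemble can have under the prior.

GD also assume k-d regularity (A2c) and a restricted eigenvalue condition (A5). We use neither. Avoiding A2c matters, because as printed it requires a design point in every rectangle of positive volume, which no finite design provides.

### Prior assumptions

**P1.** The $\lambda_a$ are $\mathcal C^+(0,1)$ truncated to $[0,n^{A_B}]$. The scale $\tau_B$ is $\mathcal C^+(0,\sigma_{B,n})$ truncated to $[0,C_\tau\sigma_{B,n}]$, with $\sigma_{B,n}\asymp S_B/p$.

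**P2.** The $\lambda_v$ are $\mathcal C^+(0,1)$ truncated to $[0,n^{A_\Omega}]$. The scale $\tau_\Omega$ is $\mathcal C^+(0,\sigma_{\Omega,n})$ truncated to $[0,C_\tau\sigma_{\Omega,n}]$, with $\sigma_{\Omega,n}\asymp s_\Omega/(q^2\sqrt n)$. The diagonal entries are $\mathrm{Ga}(a_0,b_0)$ truncated to $[n^{-A_{\rm diag}},n^{A_{\rm diag}}]$.

The following conventions come from the proof of GD and are in force throughout.

**C1.** Cutpoints come from the empirical grid. Each modifier has $O(n)$ of them, and they separate its distinct observed values. A cutpoint that divides the design points of a node is available at that node. The $x_i$ are not all equal.

**C2.** The truncations leave room for the signals: $n^{A_B}\gtrsim pq\sqrt n$ and $n^{A_\Omega}\sigma_{\Omega,n}\gtrsim1$. Under A3, both follow from the conditions that GD impose on $t_0$ in their Lemmas S1.8 and S1.9.

**C3.** $\log d\lesssim\log n\lesssim\log q$. GD need these relations to reduce the bounds in their Lemmas S1.9 and S1.12 to order $n\varepsilon_n^2$. The second follows from A3 as soon as one active function of bounded smoothness has $d_{0,a}\ge1$.

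These assumptions can hold together. Take $d=1$, $p\asymp q\asymp n^{1/4}$, one edge of fixed size, and one active function $B_{0,11}(x)=x$ with $\alpha=1$. Spread the $x_i$ evenly over about $n^{1/30}$ values, with one cutpoint between neighbours. Then $n\varepsilon_n^2\asymp n^{1/3}\log n$ and $L_\star\asymp n^{1/30}$. With $\kappa_B=c_0=1/4$ we get $u_{B,n}\asymp n^{1/30-1/24}\to0$. The remaining conditions hold for $A_B=A_\Omega=2$ and $A_{\rm diag}=1/4$.

### 3.2 Main results

The first result replaces the shell construction.

**Proposition 1 (Compressibility of Cauchy sums).** *Let $g_1,\dots,g_Q$ and $y$ be vectors in a Euclidean space, and let $X=\sum_a\zeta_ag_a$ with independent standard Cauchy variables $\zeta_a$. For every integer $k\ge1$, with probability at least $1-2e^{-k}$ there is an index set $S$ such that*

$$
|S|\le Ck\log^2(eQ)\qquad\text{and}\qquad \operatorname{dist}\big(X,\operatorname{span}\{g_a:a\in S\}\big)\le\tfrac12\|X-y\|.
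$$

*The constant $C$ is universal.*

**Theorem 1 (Full posterior contraction).** *Assume A1, A2a, A2b, A3, A4, A6, P1 and P2. There is a constant $C$ such that, in $P_0$-probability,*

$$
\Pi\big(n^{-1/2}\|\eta-\eta_0\|+\|\Omega-\Omega_0\|>C\varepsilon_n\mid Y\big)\to0
$$

*and*

$$
\Pi\big(H(\Theta,\Theta_0)>C\varepsilon_n\mid Y\big)\to0.
$$

The second conclusion is Theorem 1 of GD.

Since $|B_{0,a}|\le K$, assumption A6b forces $u_{B,n}\lesssim1$. This bounds $L_\star$, and hence the number of distinct modifier values. The next result has no such restriction.

**Theorem 2 (Contraction without separation).** *Assume A1, A2a, A2b, A3, A4, P1 and P2, with all $\alpha_a\le1$ and $d_{\rm eff}$ bounded. Put $\bar s=\max_r s_r$ and $\delta_n=\sqrt{\bar s}\,\varepsilon_n\log^2n$. If $\delta_n\to0$, both conclusions of Theorem 1 hold with $\delta_n$ in place of $\varepsilon_n$.*

## 4 Discussion

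The proof has two stages. First, Proposition 1 and a single test turn a lower bound on the posterior denominator into a contraction rate, with a logarithmic loss. This stage allows arbitrary collinearity and needs no a priori bounds on the leaf values or on the spectrum of $\Omega$.

The second stage removes the loss. Under A6b it is cheap to fit the true mean. Under A6a the prior cost of the true edges is nearly the same in the numerator and denominator of Bayes' formula, so it cancels.

We do not know whether the logarithmic factor in Theorem 2 can be removed for designs with $n$ distinct modifier values. Such designs violate A6b, so this question lies outside the theorem of GD.

# Supplementary Materials

## S1 Proofs

Throughout, $n$ is large and the assumptions common to both theorems are in force. We write

$$
\Delta=\eta-\eta_0,\qquad \Psi=\Omega-\Omega_0,\qquad \xi=Y-\eta_0,\qquad \rho^2=\|\Delta\|^2+n\|\Psi\|^2,
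$$

$$
\Sigma=\Omega^{-1},\qquad \Sigma_0=\Omega_0^{-1},\qquad s=q+s_\Omega,\qquad N=n\varepsilon_n^2/\log n.
$$

From now on $\Pi$ is the prior *before* conditioning on $\Omega\succ0$. The likelihood ratio $R(\eta,\Omega)=(dP_\Theta/dP_0)(Y)$ is set to zero unless $\Omega\succ0$, so the posterior is unchanged. Its denominator is $\mathcal D=\int R\,d\Pi$.

"With high probability" (whp) means with $P_0$-probability tending to one. A set of parameters, possibly depending on $Y$, is *negligible* if its posterior mass tends to zero in $P_0$-probability.

### S1.1 Auxiliary lemmas

We use three Gaussian facts. The first is the maximum of the density times the volume of a ball. For the others see Vershynin (2018, Theorem 6.2.1 and Corollary 7.3.3).

- **(G1)** A Gaussian law on an $m$-dimensional affine space, with covariance determinant $w^2>0$, gives each ball of radius $r$ probability at most $(er^2/m)^{m/2}/w$.
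- **(G2)** If $u$ is a standard Gaussian vector and $S$ is symmetric, then $|u^\top Su-\operatorname{tr}S|\le C(\|S\|\sqrt x+\|S\|_{\rm op}x)$ with probability at least $1-2e^{-x}$.
- **(G3)** An $n\times q$ standard Gaussian matrix with $q\le n$ has operator norm at most $3\sqrt n$ with probability tending to one.

If $\|\Psi\|\le\underline\lambda/2$, the inequality $x-\log(1+x)\le x^2$ for $|x|\le1/2$ gives

$$
nH^2\le \mathrm{KL}(P_0,P_\Theta)=\tfrac n2\big\{\operatorname{tr}(\Psi\Sigma_0)-\log\det(I+\Psi\Sigma_0)\big\}+\tfrac12\langle\Delta,\Delta\Omega\rangle\le C\rho^2. \tag{2}
$$

It therefore suffices to bound $\rho$ in both theorems.

**Lemma S1.** *We have $pq\le n^C$, $\varepsilon_n\to0$, $s_\Omega=o(q^2)$ and $n^c\le s\lesssim N$. Under A6b,*

$$
q+S_BL_\star(L_\star+\log n)\le Nn^{-c}. \tag{3}
$$

*Proof.* By A3, the first two terms in $\varepsilon_n^2$ tend to zero and the third is $O(n^{-1/2}\log(eq))$. Since $q\log n\lesssim n\varepsilon_n^2$, it follows that $q\le n$ and $\varepsilon_n\to0$. Also $p\lesssim n^{1+\kappa_B}$, and $n^c\le q\lesssim N$ by C3 and A3.

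The average of $d_kd_{k'}$ over the edges is at most $(\sum_kd_k)^2/(2s_\Omega)=2s_\Omega$. By Jensen's inequality,

$$
n\varepsilon_n^2\ge\sum_{\{k,k'\}\in\mathcal E_0}\log\frac{e^2q^2}{d_kd_{k'}}\ge s_\Omega\log\frac{e^2q^2}{2s_\Omega}\ge s_\Omega .
$$

Thus A3 gives $s_\Omega\lesssim q^{2-c_0}$. The last logarithm is then $\gtrsim\log n$, so $s_\Omega\lesssim N$.

Under A6b we have $u_{B,n}\lesssim1$ and $S_{B,n}\asymp N\lesssim(pq)^{1-c_0}$. Substituting $\sigma_{B,n}\asymp S_B/p$ gives

$$
qS_BL_\star\lesssim N\big(N/(pq)\big)^{\kappa_B}\le Nn^{-c}.
$$

Since $N\lesssim q^2$, this also shows that $L_\star+\log n\lesssim q$, and (3) follows. ∎

**Lemma S2.**

*(a) Suppose $\rho^2\le k$ on a set $\mathcal B$, where $1\le k=o(n)$. If $t/k\to\infty$, then $\mathcal D\ge\Pi(\mathcal B)e^{-t}$ whp.*

*(b) Suppose $\mathcal D\ge\delta$ whp, where $\delta>0$ is nonrandom. If events $G_\Theta$ satisfy $\int_{\Omega\succ0} P_\Theta(G_\Theta)\,d\Pi=o(\delta)$, then $\{\Theta:Y\in G_\Theta\}$ is negligible. In particular, every set of prior mass $o(\delta)$ is negligible.*

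*Proof.* (a) Let $\bar R$ be the prior average of $R$ over $\mathcal B$. Jensen's inequality and (2) give $\mathbb E_0(-\log\bar R)\le Ck$. Moreover $\mathbb E_0(\log\bar R)_+\le\mathbb E_0\bar R=1$. Hence $\mathbb E_0(-\log\bar R)_+\le Ck+1$, and Markov's inequality applies.

(b) On $\{\mathcal D\ge\delta\}$ the posterior mass is at most $\delta^{-1}\int 1\{Y\in G_\Theta\}R\,d\Pi$. By Fubini's theorem, the $P_0$-mean of this bound tends to zero. ∎

### S1.2 Proof of Proposition 1

Write $V_S=\operatorname{span}\{g_a:a\in S\}$ and

$$
\mu=\min_{|S|\le k}\ \sum_a\operatorname{dist}(g_a,V_S),\qquad r=\frac{\mu}{10\sqrt k}.
$$

Let $S_0$ attain the minimum. If $\mu=0$, take $S=S_0$. Otherwise we show that $\|X-y\|>r$, and that $X$ lies within $r/2$ of a small span. Each statement will fail with probability at most $e^{-k}$.

**Lower bound on $\|X-y\|$.** An average of independent standard Cauchy variables is standard Cauchy. We may therefore write $\zeta_a=k^{-1}\sum_{i=1}^k u_{ia}/|v_{ia}|$, with all $u_{ia},v_{ia}$ independent standard normal. For $i=1,\dots,k$ in turn, let $a_i$ attain

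$$
h_i=\max_a\ \frac{\operatorname{dist}(g_a,V_{\{a_1,\dots,a_{i-1}\}})}{|v_{ia}|}.
$$

The numerators sum to at least $\mu$, and $\mathbb P(|v_{ia}|>x)\le e^{-x/2}$ for $x\ge0$. Given the earlier steps, it follows that $\mathbb P(1/h_i>x)\le e^{-\mu x/2}$. Consequently $\mathbb E\prod_i h_i^{-1}\le(2/\mu)^k$.

Now condition on every variable except $u_{1a_1},\dots,u_{ka_k}$. Then $X$ is Gaussian on a $k$-dimensional affine space. By Gram–Schmidt, its covariance determinant is $\prod_i(h_i/k)^2$. So (G1) gives

$$
\mathbb P(\|X-y\|\le r)\le\Big(\frac{er^2}{k}\Big)^{k/2}\Big(\frac{2k}{\mu}\Big)^k=\Big(\frac{\sqrt e}{5}\Big)^k\le e^{-k}.
$$

**Sparse approximation.** Put $\beta=\log(eQ)$, $m=4000k\beta$ and $T=\mu/m$. Let $X_a$ be the component of $\zeta_ag_a$ orthogonal to $V_{S_0}$, and set

$$
\pi_a=\min\{1,\|X_a\|/T\},\qquad J=\sum_a\pi_a.
$$

Splitting according to whether $|\zeta_a|>Q$ gives

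$$
\mathbb EJ\le Q\,\mathbb P(|\zeta_1|>Q)+m\,\mathbb E\big[|\zeta_1|;\,|\zeta_1|\le Q\big]\le2m\beta.
$$

The $\pi_a$ are independent and lie in $[0,1]$, so $\mathbb Ee^J\le e^{2\mathbb EJ}$. Hence $J\le5m\beta$ with probability at least $1-e^{-k}$.

Fix such a realization, and put each index $a$ in a set $S_1$ independently with probability $\pi_a$. Then $\mathbb E|S_1|=J$, and

$$
\mathbb E\Big\|\sum_aX_a-\sum_{a\in S_1}\frac{X_a}{\pi_a}\Big\|^2\le\sum_{a:\,0<\pi_a<1}\frac{\|X_a\|^2}{\pi_a}\le T^2J.
$$

Some outcome therefore satisfies

$$
|S_1|+T^{-2}\operatorname{dist}(X,V_{S_0\cup S_1})^2\le2J\le10m\beta.
$$

Since $10m\beta T^2=r^2/4$, the set $S=S_0\cup S_1$ has the required properties. ∎

### S1.3 Small-ball lemmas

**Lemma S3.** *For each active $a$, take a tree of depth at most $h$ with $L_a\ge2$ leaves, each containing a design point. Let $\bar B_a$ be constant on its leaves, with $|\bar B_a|\le K$. Put $\bar B_a=0$ for inactive $a$, and let $\bar\eta$ be the resulting mean. Then*

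$$
\Pi(\|\eta-\bar\eta\|\le1)\ge\exp\Big\{-C(h+\log n)\sum_{a\text{ active}}L_a\Big\}.
$$

*Proof.* Let $t=c_1/(pq\sqrt n)$, with $c_1$ small. The event $\tau_B\in[t/2,t]$ has probability at least $n^{-C}$. Fix such a $\tau_B$.

With probability at least $c$, all inactive pairs have $\lambda_a\le pq$. Given this, $\mathbb E\lambda_a^2\le Cpq$. The contributions of these pairs to $\eta$ are independent and centered, so their sum has mean squared norm at most $CnD^2t^2(pq)^2\le1/8$. Its norm is thus at most $1/2$ with conditional probability at least $1/2$.

Now let $a$ be active. By C2, for a small constant $c_2$ the event $\tau_B\lambda_a\in[c_2,2c_2]$ has probability at least $n^{-C}$. Also $\theta_a\ge1$ with probability at least $c$. On these events, we ask all $M$ trees to divide the design exactly as the prescribed tree does. The successive conditional probabilities are bounded below as follows.

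- Each decision to split or stop has probability at least $\gamma^h$.
- By the Pólya urn formula, each split variable has probability at least $(\theta_a/d)/(\theta_a+Mn)\ge n^{-C}$.
- By C1, a suitable cutpoint has probability at least $c/n$.
- Each leaf value is within $(2DMS_B\sqrt n)^{-1}$ of the corresponding value of $\bar B_a/M$ with probability at least $n^{-C}$.

There are $O(L_a)$ such requirements. When they hold for every active $a$, the active part of $\eta$ is within $1/2$ of $\bar\eta$. ∎

For the precision matrix, put $\sigma=C_\tau\sigma_{\Omega,n}$ and $w_v=|\omega_v^0|+n^{-1/2}$. Define

$$
\Lambda=n^{-s/2}\prod_{v\in\mathcal E_0}\frac{\sigma}{w_v^2},\qquad
\nu(\Omega)=\sum_{v\notin\mathcal E_0}\min\Big\{1,\frac{n\omega_v^2}{\log n}\Big\},
$$

where the sum runs over positions above the diagonal. Thus $\nu$ is a soft count of false edges. By P2 and Lemma S1, we have $\sigma\sqrt n\to0$, $q^2\sigma\sqrt n\lesssim s$ and $\Lambda\ge n^{-Cs}$.

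**Lemma S4.** *The following hold for every $\ell>0$.*

*(a) $\Pi(n\|\Psi\|^2\le Cs)\ge e^{-Cs}\Lambda$.*

*(b) $\Pi(\nu>\ell)\le e^{Cs}(\log n)^{-\ell/2}$.*

*(c) Under A6a, $\Pi(\nu>\ell,\ n\|\Psi\|^2\le N\log^6n)\le\Lambda(\log n)^{CN-\ell/2}$.*

*Proof.* Given $\tau_\Omega=\tau\le\sigma$, the entries are independent. Those off the diagonal have an even density $f_\tau$ that decreases on $(0,\infty)$. It satisfies the usual horseshoe bounds

$$
f_\tau(x)\le\frac{C\sigma}{x^2}\quad(x>0),\qquad
f_\tau(x)\ge\frac{c\sigma}{x^2}\quad(\tau\ge\sigma/2,\ \ \sigma\le x\le\bar\lambda+1). \tag{4}
$$

For the first, bound the density of the local scale by $C\lambda^{-2}$ and integrate. For the second, integrate only over $\tau\lambda\in[c_1x,2c_1x]$, which C2 permits when $c_1$ is small. The first bound implies

$$
\mathbb E\big[\min\{1,\omega_v^2/x^2\}\mid\tau\big]\le C\sigma/x. \tag{5}
$$

(a) With probability at least $c$ we have $\tau\ge\sigma/2$; fix such a $\tau$. By (4) and A4, the $s$ diagonal and true-edge entries are all within $n^{-1/2}$ of the truth with probability at least $c^s\Lambda$. By (5), all other entries are at most $n^{-1/2}$ in absolute value with probability at least $(1-C\sigma\sqrt n)^{q^2}\ge e^{-Cs}$. Given this, their sum of squares has mean at most $Cs/n$, again by (5). Markov's inequality finishes the proof.

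(b) Apply (5) with $x^2=(\log n)/n$. By convexity,

$$
\mathbb E\big[(\log n)^{\nu/2}\mid\tau\big]\le\big(1+\sqrt{\log n}\cdot C\sigma/x\big)^{q^2}\le e^{Cs}.
$$

Markov's inequality gives (b), even conditionally on $\tau$.

(c) Let $\mathcal S$ consist of the $s$ diagonal and true-edge positions, and put $h=n^{-1/2}\log^3n$. The event in (c) implies $\sum_{v\in\mathcal S}\Psi_v^2\le Nh^2$. Given $\tau$, this inequality has probability at most

$$
e^N\prod_{v\in\mathcal S}\mathbb E\big[e^{-\Psi_v^2/h^2}\mid\tau\big].
$$

By A4 and A6a, the region $|\Psi_v|>|\omega^0_v|/2$ contributes at most $\exp(-n^c)$ to each factor. On its complement, the density is at most $C$ for a diagonal entry and at most $C\sigma/w_v^2$ for an edge. The factors are therefore at most $Ch$ and $Ch\sigma/w_v^2$, respectively. So the last display is at most $e^N(C\log^3n)^s\Lambda$.

Given $\tau$, these entries are independent of $\nu$. Multiply by the conditional bound in (b), and use $s\lesssim N$. ∎

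### S1.4 Testing

A leaf of a tree attached to the pair $(j,r)$ defines an $n\times q$ *leaf matrix*. Its $(i,r)$ entry is $z_{ij}$ when $x_i$ lies in the leaf, and its other entries are zero.

For $\ell\ge1$, consider all collections of such trees with at most $\ell$ leaves in total. The leaf matrices of a collection, together with $\eta_0$, span a subspace of dimension at most $\ell+1$. Let $\mathcal V_\ell$ be the family of these subspaces. Counting labels, shapes and splitting rules gives

$$
|\mathcal V_\ell|\le(Cpqdn)^\ell\le n^{C\ell}.
$$

With $\mathsf P_V$ denoting orthogonal projection, put

$$
\mathcal M_\ell=\big\{\eta:\ \|\mathsf P_V\Delta\|\ge\tfrac12\|\Delta\|\text{ for some }V\in\mathcal V_\ell\big\}.
$$

**Lemma S5.** *Let $\ell\ge s$ and $b=\ell\log n=o(n)$. Suppose $\mathcal D\ge e^{-\kappa b}$ whp, for a constant $\kappa>0$. Then, for large $C$, the set*

$$
\{\eta\in\mathcal M_\ell,\ \ \nu\le\ell,\ \ \rho^2>Cb\}
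$$

*is negligible.*

*Proof.* Let $G$ be the event that

$$
\|\xi\|_{\rm op}\le C_0\sqrt n,\qquad
\max_{V\in\mathcal V_\ell}\|\mathsf P_V\xi\|\le C_0\sqrt b,\qquad
\max_{k,k'}\big|(\xi^\top\xi-n\Sigma_0)_{kk'}\big|\le C_0\sqrt{n\log n}.
$$

For large $C_0$, it holds whp by (G3), (G2) and union bounds. By Lemma S2(b), it suffices to show that $P_\Theta(G)\le3e^{-2\kappa b}$ for every $\Theta$ in the stated set. Under $P_\Theta$ we have $\xi=\Delta+E$, where $E$ has independent $\mathcal N_q(0,\Sigma)$ rows. We choose $C_1,C_2,C_3$ in this order.

**Case 1: $\|\Sigma\|_{\rm op}>C_1:=e^3C_0^2$.** Let $u$ be a leading unit eigenvector of $\Sigma$. The vector $\xi u$ is Gaussian with covariance $\|\Sigma\|_{\rm op}I_n$, and on $G$ its norm is at most $C_0\sqrt n$. So (G1) gives $P_\Theta(G)\le e^{-n}$.

**Case 2: $\|\Sigma\|_{\rm op}\le C_1$ and $\|\Delta\|>C_2\sqrt b$.** Take $V$ from the definition of $\mathcal M_\ell$, and let $U=\mathsf P_V\Delta/\|\mathsf P_V\Delta\|$. Then $\langle\xi,U\rangle$ is normal, with mean at least $C_2\sqrt b/2$ and variance at most $C_1$. On $G$ it is at most $C_0\sqrt b$. Hence $P_\Theta(G)\le e^{-2\kappa b}$ for large $C_2$.

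**Case 3: $\|\Sigma\|_{\rm op}\le C_1$, $\|\Delta\|\le C_2\sqrt b$ and $\|\Psi\|>C_3\sqrt{b/n}$.** Let $F$ be the symmetric set of positions formed by the diagonal, the true edges, and the entries with $n\omega_v^2>\log n$. A subscript $F$ sets all other entries to zero. Since $\nu\le\ell$, we have $|F|\le4\ell$ and $\|\Psi-\Psi_F\|^2\le2b/n$.

The matrix $\Gamma=\Sigma_0-\Sigma=\Sigma\Psi\Sigma_0$ satisfies

$$
\|\Gamma\|\le C\|\Psi\|,\qquad
\langle\Gamma,\Psi\rangle=\|\Sigma^{1/2}\Psi\Sigma_0^{1/2}\|^2\ge\frac{\|\Psi\|^2}{\bar\lambda(\bar\lambda+\|\Psi\|)}.
$$

Also $\langle\Gamma,\Psi\rangle\le\|\Gamma_F\|\,\|\Psi\|+\|\Gamma\|\,\|\Psi-\Psi_F\|$. Since $b=o(n)$, these inequalities give

$$
n\|\Gamma_F\|\ge(cC_3-C)\sqrt{nb}, \tag{6}
$$

with $c,C$ independent of $C_3$. On the other hand, with $U=\Gamma_F/\|\Gamma_F\|$,

$$
n\|\Gamma_F\|=\langle n\Sigma_0-\xi^\top\xi,U\rangle+\langle E^\top E-n\Sigma,U\rangle+2\langle E,\Delta U\rangle+\langle\Delta,\Delta U\rangle .
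$$

On $G$ the first term is at most $2C_0\sqrt{nb}$. The last is at most $C_2^2b$. By (G2) and the normal tail bound, the middle two are at most $C\sqrt{nb}$ and $Cb$, except on an event of $P_\Theta$-probability at most $3e^{-2\kappa b}$. For large $C_3$ these bounds contradict (6). So $G$ is contained in the exceptional event. ∎

**Lemma S6.**

*(a) For $\ell\ge1$, we have $\Pi(\eta\notin\mathcal M_\ell)\le C\exp(-c\ell/\log^3n)$.*

*(b) Suppose $k\ge s$, $k\log^4n=o(n)$ and $\mathcal D\ge e^{-k}$ whp. Then $\{\rho^2>Ck\log^4n\}$ is negligible for large $C$.*

*Proof.* (a) By C2, the truncated law of $(\lambda_a)$ is at most $(1-n^{-A_B})^{-pq}\le C$ times the untruncated law. We may therefore ignore the truncation.

Write $\eta=\sum_a\lambda_ag_a$, where $g_a$ combines the leaf matrices of ensemble $a$ with independent $\mathcal N(0,\tau_B^2/M)$ coefficients. By symmetry, giving the $\lambda_a$ independent random signs leaves the joint law of $\eta$ and the trees unchanged. We can thus apply Proposition 1 with $y=\eta_0$, conditionally on the trees and the $g_a$. With probability at least $1-2e^{-k}$, the matrix $\eta$ is within $\|\Delta\|/2$ of the span of the leaf matrices of at most $m=\lceil Ck\log^2n\rceil$ ensembles.

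Below the root, each tree is dominated by a branching process with offspring mean $2\gamma<1$. The number of leaves in an ensemble therefore has a bounded exponential moment. By a union bound, the probability that some set of at most $m$ ensembles has more than $C_1m\log n$ leaves is at most

$$
(pq+1)^mC^me^{-cC_1m\log n}\le e^{-k}
$$

when $C_1$ is large.

Outside these exceptional events, some $V\in\mathcal V_{Ck\log^3n}$ has $\operatorname{dist}(\Delta,V)\le\|\Delta\|/2$, because $\eta_0\in V$. Thus $\eta\in\mathcal M_{Ck\log^3n}$. As the integer $k\ge1$ was arbitrary, (a) follows.

(b) Take $\ell=C_2k\log^3n$ with $C_2$ large. By (a) and Lemma S4(b), the sets $\{\eta\notin\mathcal M_\ell\}$ and $\{\nu>\ell\}$ have prior mass $O(e^{-2k})$. They are negligible by Lemma S2(b). Now apply Lemma S5. ∎

### S1.5 Proof of Theorem 1

We first localize the posterior, and then verify the conditions of Lemma S5 with $\ell\asymp N$.

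**Step 1: localization.** Split the design repeatedly until each leaf contains exactly one distinct modifier value. By C1 this tree has positive prior probability, so its number of leaves and its depth are at most $L_\star$. It represents every $B_{0,a}$ exactly on the design. Lemma S3 and (3) give

$$
\Pi(\mathcal B)\ge\exp(-Nn^{-c}),\qquad\text{where }\mathcal B=\{\eta:\|\Delta\|\le1\}. \tag{7}
$$

Apply Lemma S2(a) to $\mathcal B\times\{n\|\Psi\|^2\le Cs\}$, using Lemma S4(a). The choice $t=\frac12N\log\log n$ gives

$$
\mathcal D\ge\Lambda(\log n)^{-N}\ge n^{-CN}\qquad\text{whp}. \tag{8}
$$

The choice $t=s\log n$ gives $\mathcal D\ge e^{-k}$ whp, with $k=Cs\log n+Nn^{-c}$. We have $s\lesssim N\le n$. We also have $s\le n^{1-c}$, by (3) and $s_\Omega\lesssim\sqrt n$. Lemma S6(b) therefore shows that the complement of

$$
\mathcal U=\big\{\rho^2\le\min(N\log^6n,\ n^{1-c})\big\}
$$

is negligible, for a suitable $c>0$.

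**Step 2: few false edges.** For large $C_1$, Lemma S4(c) bounds the prior mass of $\mathcal U\cap\{\nu>C_1N\}$ by $\Lambda(\log n)^{-2N}$. By (8) and Lemma S2(b), this set is negligible. Hence so is $\{\nu>C_1N\}$.

**Step 3: the mean lies in $\mathcal M_N$.** We cancel the integral over $\Omega$ from Bayes' formula. The Gaussian likelihood satisfies

$$
R(\eta,\Omega)=R(\eta_0,\Omega)\,e^{\langle\xi-\Delta/2,\,\Delta\Omega\rangle}=R(\eta_0,\Omega)\,R(\eta,\Omega_0)\,e^{W}, \tag{9}
$$

where $W=\langle\xi-\Delta/2,\Delta\Psi\rangle$. Put

$$
m=\frac{N}{\log^4n},\qquad Z=\int_{\|\Psi\|\le1}R(\eta_0,\Omega)\,d\Pi(\Omega)>0.
$$

On $\mathcal U$ we have $\|\Psi\|\le n^{-c}$, $\|\Sigma\|_{\rm op}\le C$ and $\|\Delta\|^2\le N\log^6n$. So under $P_\Theta$ the variable $W$ is normal, with mean and variance both at most $Nn^{-c}$. It follows that $P_\Theta(W>m)\le\exp(-Nn^{c})$. By (8) and Lemma S2(b), the set $\mathcal U\cap\{W>m\}$ is negligible.

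Next we compare $\mathcal D$ with $Z$. Let $\bar\Delta$ be the prior mean of $\Delta$ given $\mathcal B$. This is a nonrandom matrix of norm at most one. For $\|\Psi\|\le1$ we have $\|\Omega\|_{\rm op}\le C$ and $\|\Omega\|\le C\sqrt q$. Apply Jensen's inequality over $\mathcal B$ to the middle expression in (9), and then integrate over $\Omega$. This gives

$$
\mathcal D\ge Z\,\Pi(\mathcal B)\exp\big(-C\sqrt q\,\|\bar\Delta^\top\xi\|-C\big).
$$

Now $\mathbb E_0\|\bar\Delta^\top\xi\|^2=\|\bar\Delta\|^2\operatorname{tr}\Sigma_0\le Cq$, and $q=o(m)$ by (3). Together with (7), this shows that $\mathcal D\ge Ze^{-m}$ whp.

On that event, the last expression in (9) yields

$$
\Pi\big(\mathcal U,\ W\le m,\ \eta\notin\mathcal M_N\mid Y\big)\le e^{2m}\int_{\eta\notin\mathcal M_N}R(\eta,\Omega_0)\,d\Pi(\eta).
$$

By Lemma S6(a), the right side has $P_0$-mean at most $C\exp(2m-cN/\log^3n)$, which tends to zero. Thus $\{\eta\notin\mathcal M_N\}$ is negligible.

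**Step 4: conclusion.** Take $\ell=C_1N$, enlarging $C_1$ so that $\ell\ge\max(s,N)$. Then $\ell\log n=C_1n\varepsilon_n^2=o(n)$, and (8) supplies the denominator bound required in Lemma S5. By Steps 2 and 3, the conditions $\nu\le\ell$ and $\eta\in\mathcal M_\ell$ hold outside a negligible set. Hence $\{\rho^2>Cn\varepsilon_n^2\}$ is negligible. This is the first conclusion, and (2) gives the second. ∎

### S1.6 Proof of Theorem 2

For active $a$, put $m_a=n^{d_{0,a}/(2\alpha_a+d_{0,a})}$, so that $\sum_am_a\le N$. Bisect the active coordinates in turn until the cells have side between $n^{-1/(2\alpha_a+d_{0,a})}$ and twice that value. Omit splits that do not divide the design points of their node. If no split remains, use any one split that does divide them. The resulting tree has at most $2m_a$ leaves and depth $O(\log n)$.

On each leaf, let $\bar B_a$ equal the value of $B_{0,a}$ at one of its design points. The Hölder condition gives $n|\bar B_a(x_i)-B_{0,a}(x_i)|^2\le Cm_a$ for all $i$. By the Cauchy–Schwarz inequality within each outcome,

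$$
\|\bar\eta-\eta_0\|^2\le C\bar sN.
$$

Lemmas S3 and S4(a) now show that $\{\rho^2\le C\bar sN\}$ has prior mass at least $n^{-CN}$. Lemma S2(a), with $t=\bar sN\log n$, gives $\mathcal D\ge e^{-k}$ whp for $k=C\bar sN\log n$. Since $k\log^4n\asymp n\delta_n^2=o(n)$, Lemma S6(b) and (2) complete the proof. ∎
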